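# Signal Recovery with Weight-Sharing Generative Network Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compressed sensing with a random ReLU generative network whose layers share their weights. Cocola removed the expansivity assumption from the theory of such priors by means of the *Range Restricted Weight Distribution Condition* (R2WDC), which was verified for independent Gaussian layers. But once layers need not expand, one matrix can serve as many layers. We ask whether, and how often, a Gaussian matrix may be reused.

We prove that the R2WDC holds under the same width condition when the layers are arbitrary, possibly identical, blocks of one Gaussian matrix. It fails when a layer is the transpose of the previous one. We then iterate a single layer with gain $\sigma$, feeding the latent code $x\in\mathbb R^k$ to every pass. For each $\sigma^2<2$, width $O(k)$ gives the R2WDC at all depths at once, including infinite depth, which is impossible with independent layers. Subgradient descent then recovers the signal from $O(k)$ measurements, with no factor depending on the depth or on the signal dimension. For $\sigma^2\ge2$ and large width, the isometry condition on Gaussian measurements requires $\Omega(k\log d)$ of them at depth $d$.

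## 1 Introduction

In compressed sensing one observes $b=Ay_\star+\eta$, where $A\in\mathbb R^{m\times n}$ has fewer rows than columns and $\eta$ is noise, and wants to reconstruct $y_\star$. Bora et al. [7] proposed to model the signal as $y_\star=G(x_\star)$ for a generative network $G:\mathbb R^k\to\mathbb R^n$, and to minimize
$$f(x)=\tfrac12\|b-AG(x)\|^2. \tag{1}$$

Hand and Voroninski [15] analyzed this nonconvex problem for
$$G(x)=\mathrm{ReLU}(W_d\cdots \mathrm{ReLU}(W_1x)),\qquad W_i\in\mathbb R^{n_i\times n_{i-1}},\quad n_0=k. \tag{2}$$
They assumed that every $W_i$ satisfies a *Weight Distribution Condition* (WDC), which holds for sufficiently tall Gaussian matrices. Huang et al. [16] obtained a convergent algorithm under this condition, and Daskalakis et al. [12] reduced the required expansion. Joshi et al. [17] allowed contractive layers, with widths exponential in $d$.

Cocola [11] obtained widths polynomial in $d$ by requiring the WDC only on the range of the preceding layers. The resulting condition, the R2WDC, holds with constant $\epsilon$ for independent Gaussian layers when
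$$n_1\ge \widetilde C_\epsilon k,\qquad n_i\ge \widetilde C_\epsilon\, k\sum_{j<i}\log\frac{en_j}{k}\quad(i\ge2), \tag{3}$$
where $\widetilde C_\epsilon$ is polynomial in $1/\epsilon$.

This step introduces a new hypothesis. The WDC concerns one matrix at a time, so the joint law of the layers is irrelevant to it. The R2WDC relates each layer to the earlier ones, and its proof conditions on them. Independence therefore appears as Assumption B.3 of [11].

The same step makes the strongest form of dependence possible, since square layers can be equal. Reusing a layer is the principle of recurrent and deep equilibrium networks [4], which are also used as generators [14].

### 1.1 Our contributions

We ask whether the guarantees survive when a layer is reused, and how many times it can be reused. Our first result is that sharing costs nothing in condition (3).

**Theorem 1.1** (Informal version of Theorem 5.1). *Let the layers of (2) be arbitrary normalized submatrices of one Gaussian matrix. Under (3), the R2WDC holds with high probability.*

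Some restriction on the dependence is needed, because the conclusion is false for $W_3=W_2^\top$.

Condition (3) still limits the number of reuses to fewer than $n/k$ at width $n$. Our main result removes this limit for the *looped network*
$$G_0(x)=0,\qquad G_{t+1}(x)=\mathrm{ReLU}\big(\sigma WG_t(x)+Ux\big), \tag{4}$$
where $\sigma>0$, and $W\in\mathbb R^{n\times n}$ and $U\in\mathbb R^{n\times k}$ have i.i.d. $\mathcal N(0,1/n)$ entries.

**Theorem 1.2** (Informal version of Theorems 5.4 and 5.6). *Let $\sigma^2<2$ and $n,m\ge C_\sigma k$. With high probability, (4) satisfies the R2WDC at all depths simultaneously. For any given $d\in\{1,2,\dots,\infty\}$ and small enough noise, subgradient descent with $G=G_d$ converges linearly up to an error $C_\sigma\sqrt{k/m}\,\|\eta\|$. The constant $C_\sigma$ is polynomial in $1/(2-\sigma^2)$.*

In [11, 12, 16], the number of measurements grows polynomially in $d$ and logarithmically in the widths. Neither factor appears here. The architectures differ, since (4) feeds $x$ to every layer. For (2) with wide independent layers, Matzberger and Prochno [18] show that depth necessarily amplifies noise in the recovery of $x_\star$. Feeding in $x$ does not by itself remove the cost of depth: Proposition 5.7 shows that it returns as soon as $\sigma^2\ge2$.

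The closest results on shared weights concern finitely many inputs fixed in advance. These include infinite-width limits at fixed depth [20] and finite-width estimates for recurrent networks [2]. Gao et al. [13] treat infinite depth when $2\sqrt2\,\sigma<1$, where the layer is a contraction. The value $\sigma^2=2$ is the stability threshold given, under a freeness assumption, by the criterion of Agarwala and Schoenholz [1].

Recovery requires estimates that are uniform over all latent codes and accurate on arbitrarily short chords. We know of no earlier recovery guarantee for non-expansive Gaussian priors with shared layers.

Our proofs use Gaussian conditioning [5, 6] and the count of activation patterns used in [7, 11, 17]. The bounds on sign changes and the splitting into coordinate blocks follow ideas of [2]. Running finitely many steps and then arguing locally is a strategy also used in [9].

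The main new step is to index an activation pattern by its *position in the list of currently realizable patterns*. The list depends on the weights, but the set of possible positions does not. This permits a union bound without independence.

### 1.2 Organization of the paper

Sections 2 and 3 give the notation and the algorithm. Section 4 gives deterministic conditions for recovery, and Section 5 verifies them for shared Gaussian weights. The proofs are in the appendices.

## 2 Preliminaries

We write $\hat r=r/\|r\|$ and $W_{+,r}=\mathrm{diag}(Wr>0)W$. Matrix norms are spectral, and $c,C$ denote positive absolute constants that may change from line to line.

For nonzero $r,s$ at angle $\theta$ and a standard Gaussian vector $g$, let
$$Q_{r,s}=\mathbb E\big[\mathbf 1_{\langle g,r\rangle>0}\mathbf 1_{\langle g,s\rangle>0}\,gg^\top\big]=\frac{\pi-\theta}{2\pi}I+\frac{\sin\theta}{2\pi}S_{r,s}. \tag{5}$$
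Here $S_{r,s}$ exchanges $\hat r$ and $\hat s$ and vanishes on their orthogonal complement [15]. We set $Q_{r,s}=0$ if $r=0$ or $s=0$.

For the looped network, put
$$M=[W\ \ U],\qquad z_t(x)=\binom{\sigma G_t(x)}{x},\qquad D_{t,x}=\mathrm{diag}(Mz_t(x)>0),$$
and define
$$\Lambda_{0,x}=0,\qquad Z_{t,x}=\binom{\sigma\Lambda_{t,x}}{I_k},\qquad \Lambda_{t+1,x}=D_{t,x}MZ_{t,x}. \tag{6}$$
These matrices depend only on the direction of $x$. They satisfy $G_t(x)=\Lambda_{t,x}x$ and $z_t(x)=Z_{t,x}x$.

Call the network *convergent* if $G_t$ converges uniformly on the unit sphere to a map $G_\infty$, and $I-\sigma D_{\infty,x}W$ is invertible for every $x$. In that case put
$$\Lambda_{\infty,x}=(I-\sigma D_{\infty,x}W)^{-1}D_{\infty,x}U.$$
The identities above then hold for $t=\infty$, with the convention $\infty\pm1=\infty$.

Each $G_t$, $t\le\infty$, is a continuous selection from finitely many linear maps. Its Jacobian is therefore $\Lambda_{t,x}$ outside a finite union of proper subspaces. Along a segment $x_\tau=y+\tau(x-y)$, two distinct affine maps agree at most once, so
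$$G_t(x)-G_t(y)=\int_0^1\Lambda_{t,x_\tau}(x-y)\,d\tau. \tag{7}$$
The same formula holds with $z_t$ and $Z_{t,x_\tau}$.

Finally, let $q_0=0$ and $q_{t+1}=(\sigma^2q_t+1)/2$. When $\sigma^2<2$, we write
$$\gamma=1-\sigma^2/2,$$
and then $1/2\le q_t\le q_\infty=1/(2\gamma)$ for $t\ge1$.

## 3 Problem statement and recovery algorithm

> **COMPRESSED SENSING WITH A WEIGHT-SHARING PRIOR**
>
> **Let:** $G$ be a network (2) with shared weights, or $G=G_d$ from (4), and let $y_\star=G(x_\star)$.
>
> **Given:** $G$, $A$ and $b=Ay_\star+\eta$.
>
> **Estimate:** $y_\star$.

We use the method of [16], where $\partial f$ is the Clarke subdifferential of (1).

> **Algorithm 1.** Given $x_0\neq0$ and a step size $\alpha$, repeat for $j=0,1,\dots$
>
> 1. Set $\tilde x_j=-x_j$ if $f(-x_j)<f(x_j)$, and $\tilde x_j=x_j$ otherwise.
> 2. Choose $v_j\in\partial f(\tilde x_j)$ and set $x_{j+1}=\tilde x_j-\alpha v_j$.

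## 4 Recovery guarantees under deterministic conditions

A *chord* of a map is a difference of two points in its range.

**Definition 4.1** ([15], [11]). The matrix $A$ satisfies the *Range Restricted Isometry Condition* (RRIC) with constant $\epsilon$ if
$$|\langle(A^\top A-I)u,v\rangle|\le\epsilon\|u\|\|v\|$$
for all chords $u,v$ of $G$. The network (2) satisfies the *R2WDC* with constant $\epsilon$ if, for every $i$,
$$\big|\big\langle\big((W_i)_{+,r}^\top(W_i)_{+,s}-Q_{r,s}\big)u,v\big\rangle\big|\le\epsilon\|u\|\|v\| \tag{8}$$
for all range points $r,s$ and chords $u,v$ of the subnetwork formed by the first $i-1$ layers.

For (2), we use the following consequence of [11, Theorem 4.4]. Suppose that $d\ge2$, $\eta=0$, and both conditions hold with $\epsilon<cd^{-90}$. Then Algorithm 1, with a suitable step size of order $2^d/d^2$, converges to $x_\star\ne0$ from every $x_0\ne0$.

For the looped network we use a slightly stronger condition, stated in terms of Jacobians.

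**Definition 4.2.** The network (4) satisfies the *tangent R2WDC* with constant $\epsilon$ if it is convergent and
$$\big\|Z_{t,x'}^\top\big(M_{+,r}^\top M_{+,s}-Q_{r,s}\big)Z_{t,y'}\big\|\le\epsilon,\qquad r=z_t(x),\quad s=z_t(y), \tag{9}$$
for all $0\le t\le\infty$ and all nonzero $x,y,x',y'$.

Since $\|z_t(x)-z_t(y)\|\ge\|x-y\|$, formula (7) shows that (9) implies (8) for the layer $M$ and its input map $z_t$, with the same constant.

**Theorem 4.3.** *Let $\sigma^2<2$, and let (4) satisfy the tangent R2WDC with $\epsilon\le c\gamma^9$. Fix $1\le d\le\infty$ and $x_\star\ne0$, and let $G=G_d$. Suppose that, for all nonzero $x,y$,*
$$\|\Lambda_{d,x}^\top(A^\top A-I)\Lambda_{d,y}\|\le\omega q_d,\qquad \|\Lambda_{d,x}^\top A^\top\eta\|\le\omega\sqrt{q_d}\,\|\eta\|, \tag{10}$$
*where $\omega\le c\gamma^6$ and $\omega\|\eta\|\le c\gamma^6\|y_\star\|$.*

*Run Algorithm 1 with $\alpha=1/q_d$ from any $x_0$ with $0<\|x_0\|\le\|x_\star\|$. Then, for all $j\ge j_0=\lceil C\gamma^{-1}\log(e/\gamma)\rceil$,*
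$$\|x_j-x_\star\|\le2^{j_0-j}\|x_\star\|+\frac{2\omega\|\eta\|}{\sqrt{q_d}},\qquad \|G(x_j)-y_\star\|\le2^{j_0-j}\|y_\star\|+4\omega\|\eta\|. \tag{11}$$

The starting point may have any direction and may be arbitrarily short.

### 4.1 Global convergence via the R2WDC

Take $\|x_\star\|=1$ and $\eta=0$. The R2WDC gives $\Lambda_{d,x}^\top\Lambda_{d,x}\approx q_dI$. A gradient step of size $1/q_d$ therefore cancels the term linear in $x$:
$$x-q_d^{-1}\nabla f(x)\approx q_d^{-1}\Lambda_{d,x}^\top G(x_\star)\approx a\,x_\star+a'\hat x,\qquad a,a'\ge0.$$
Because $x$ enters the last layer directly, $a\ge\gamma/3$ after the negation step, whatever the depth. Each iteration thus turns $x$ towards $x_\star$. Appendix C makes this precise.

## 5 Recovery guarantees under probabilistic assumptions

**Assumptions A.** The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$. The matrix $A$ is independent of the pair formed by the weights and $\eta$.

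The next model replaces independence of the layers in (2).

**Assumptions B.** There is a matrix $\Gamma$ with i.i.d. $\mathcal N(0,1)$ entries such that
$$W_i=n_i^{-1/2}L_i\Gamma R_i,$$
where $L_i,R_i$ are deterministic, $L_iL_i^\top=I_{n_i}$ and $R_i^\top R_i=I_{n_{i-1}}$.

Disjoint blocks of $\Gamma$ give independent layers. The model also covers $W_2=\dots=W_d$, repeated bottleneck blocks, overlapping submatrices of different shapes, and rotated or permuted copies of one layer.

**Theorem 5.1.** *Let $0<\epsilon<1$. Under Assumptions B and condition (3) with $\widetilde C_\epsilon=C\epsilon^{-3}$, the network (2) satisfies the R2WDC with constant $\epsilon$ with probability at least $1-C\sum_ie^{-c\epsilon^3n_i}$.*

**Corollary 5.2.** *Let $d\ge2$ and $\epsilon<cd^{-90}$. Suppose that Assumptions A and the hypotheses of Theorem 5.1 hold, and that $m\ge\mathrm{poly}(1/\epsilon)\,k\sum_{j\le d}\log(en_j/k)$. Then, with high probability, Algorithm 1 recovers every $x_\star\ne0$ from noiseless measurements.*

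*Proof.* Conditionally on the weights, this many measurements give the RRIC with high probability [11, Lemma 5.1]. Apply Theorem 5.1 and [11, Theorem 4.4]. ∎

The noisy guarantee and the extensions in [11] use independence of the layers only through the R2WDC, so they transfer in the same way. Gaussian marginals alone, however, are not enough.

**Proposition 5.3.** *Let $n_1=n_2=n_3=n$. Let $W_1,W_2$ be independent with i.i.d. $\mathcal N(0,1/n)$ entries, and let $W_3=W_2^\top$. For every fixed $\epsilon<1/4$, the R2WDC fails with probability tending to one as $n\to\infty$.*

We now turn to unlimited reuse.

**Assumptions C.** The entries of $M=[W\ \ U]$ are i.i.d. $\mathcal N(0,1/n)$, the gain satisfies $\sigma^2<2$, and $N:=n/k\ge(2/\gamma)^K$ for a sufficiently large absolute constant $K$.

**Theorem 5.4.** *Under Assumptions C, the following hold with probability at least $1-N^{-k}$.*

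1. *The network (4) satisfies the tangent R2WDC with constant $N^{-1/3}$.*
2. *For each $1\le d\le\infty$, the set $\{\Lambda_{d,x}:x\ne0\}$ is covered by at most $\exp(kN^{1/8})$ balls of radius $3N^{-4}$.*

**Remark 1.** Sharing is essential here. Suppose that $M$ is redrawn at every pass, and fix $x\neq0$. Given the past, each pass switches off all neurons with probability $2^{-n}$. Almost surely some pass does so, and it violates (8) for every $\epsilon<1/2$.

**Lemma 5.5.** *Suppose Assumptions A and C hold, and condition on weights satisfying Theorem 5.4. Fix $1\le d\le\infty$, and suppose that*
$$\omega:=C\sqrt{\frac{k\log(e/\gamma)}{m}}\le1. \tag{12}$$
*With probability at least $1-e^{-5k}$, the bounds (10) hold, and $A$ satisfies the RRIC for $G_d$ with constant $8\omega/\gamma$.*

**Theorem 5.6.** *Suppose Assumptions A and C hold and $m\ge C\gamma^{-13}k$. Fix $1\le d\le\infty$, and let $\omega$ be as in (12). With probability at least $1-(k/n)^k-e^{-5k}$, the following holds for every $x_\star\ne0$ with $\omega\|\eta\|\le c\gamma^6\|y_\star\|$. Algorithm 1, run with $\alpha=1/q_d$ from any $x_0$ with $0<\|x_0\|\le\|x_\star\|$, satisfies (11).*

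*Proof.* The hypotheses give $N^{-1/3}\le c\gamma^9$ and $\omega\le c\gamma^6$. Combine Theorem 5.4, Lemma 5.5 and Theorem 4.3. ∎

For fixed $\sigma$, the error $O(\sqrt{k/m}\,\|\eta\|)$ has the order of least squares on a known $k$-dimensional subspace. The range of gains in Lemma 5.5 cannot be enlarged.

**Proposition 5.7.** *Fix $\sigma^2\ge2$, $k\ge3$ and a finite depth $d\ge C$. Let $M$ be Gaussian as above, let $A$ satisfy Assumptions A, and let $n\to\infty$.*

1. *For fixed unit $x,y$, we have $\|G_d(x)-G_d(y)\|\le15d^{-1/3}\|G_d(x)\|$ with probability tending to one.*
2. *If $m\le ck\log d$, the RRIC with constant $1$ fails with probability at least $1-d^{-ck}-o(1)$.*

By the first statement, noise of relative size $O(d^{-1/3})$ can make $x_\star$ and $-x_\star$ indistinguishable, even when $A=I$.

We have not optimized the powers of $\gamma$. We do not know whether the network (2) with $W_2=W_3=\cdots$, which receives $x$ only once, satisfies the R2WDC at all depths. As in [11], our networks have Gaussian weights and no biases.

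# Appendix

## A Roadmap

Appendix C proves Theorem 4.3. Appendix D develops the union bound for shared weights and proves Theorem 5.1. Appendix E extends the argument to infinite depth. Appendix F treats the measurements, and Appendix G proves the two negative results.

## B Notation

We write $O_1(\delta)$ for a quantity of norm at most $\delta$. We often use the bound $\angle(r,r')\le\pi\|r-r'\|/\|r\|$.

Define $\kappa(\cos\theta)=((\pi-\theta)\cos\theta+\sin\theta)/\pi$, so that $\kappa'(\cos\theta)=1-\theta/\pi$. By (5),
$$\|Q_{r,s}-I/2\|\le\frac\theta\pi,\qquad Q_{r,s}s=\frac{\pi-\theta}{2\pi}s+\frac{\sin\theta}{2\pi}\|s\|\hat r,\qquad \langle r,Q_{r,s}s\rangle=\tfrac12\|r\|\|s\|\kappa(\cos\theta). \tag{13}$$
The expectation in (5) also gives
$$E^\top Q_{Er,Es}E=Q_{r,s}\ \text{ if }E^\top E=I,\qquad \|Q_{r,s}-Q_{r',s'}\|^2\le\angle(r,r')+\angle(s,s'). \tag{14}$$
For the inequality, the two products of indicators differ with probability at most $(\angle(r,r')+\angle(s,s'))/\pi$. Now use Cauchy–Schwarz and $\mathbb E\langle g,u\rangle^4=3$ for unit $u$.

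## C Consequences of the R2WDC

**Proposition C.1.** *Let $\sigma^2<2$, and suppose the tangent R2WDC holds with $\epsilon\le\gamma/4$. Put $\delta=C\epsilon\gamma^{-3}$. Let $1\le t\le\infty$, let $x,y$ be unit vectors, and let $\rho=\langle x,y\rangle$.*

(i) *$\|\Lambda_{t,x}^\top\Lambda_{t,y}-q_tI\|\le\delta+4\gamma^{-2}\|x-y\|$.*

(ii) *$\Lambda_{t,x}^\top G_t(y)=a_ty+a_t'x+O_1(\delta)$, where $a_t,a_t'\ge0$ and $a_t+a_t'\le q_t$. If $\rho\ge-1/2$, then $a_t\ge1/6$.*

(iii) *If $\rho\ge0$, then $\langle G_t(x)-G_t(-x),G_t(y)\rangle\ge\rho/4-\delta$.*

*Proof.* Each error below satisfies $e_0=0$ and $e_{t+1}\le(\sigma^2/2)e_t+\tau$ for some $\tau$. This gives $e_t\le\tau/\gamma$. The same bound holds for $t=\infty$, where the inequality reads $e_\infty\le(1-\gamma)e_\infty+\tau$.

Let $P_t=\Lambda_{t,x}^\top\Lambda_{t,y}$, $r=z_t(x)$, $s=z_t(y)$ and $\theta_t=\angle(r,s)$. By (6) and (9),
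$$P_{t+1}=Z_{t,x}^\top Q_{r,s}Z_{t,y}+O_1(\epsilon),\qquad Z_{t,x}^\top Z_{t,y}=\sigma^2P_t+I. \tag{15}$$
When $x=y$ we have $Q_{r,s}=I/2$, so $\|P_t-q_tI\|\le\epsilon/\gamma$. Hence
$$Z_{t,x}^\top Z_{t,x}=2q_{t+1}I+O_1(2\epsilon/\gamma). \tag{16}$$
The eigenvalues of this matrix lie in $[q_{t+1},3q_{t+1}]$.

*Proof of (i).* By (7) and (16), $\theta_t\le2\pi\|x-y\|$. Then (13) and (15) give
$$\|P_{t+1}-q_{t+1}I\|\le\tfrac{\sigma^2}2\|P_t-q_tI\|+\epsilon+4\gamma^{-1}\|x-y\|.$$

*Proof of (ii).* Apply (15) to $y$, and use (13) and (16):
$$P_{t+1}y=\frac{\pi-\theta_t}{2\pi}(\sigma^2P_ty+y)+\frac{\sin\theta_t}{\pi}q_{t+1}x+O_1(C\epsilon\gamma^{-2}).$$
Set $a_0=a_0'=0$ and
$$a_{t+1}=\frac{\pi-\theta_t}{2\pi}(\sigma^2a_t+1),\qquad a'_{t+1}=\frac{\pi-\theta_t}{2\pi}\sigma^2a_t'+\frac{\sin\theta_t}{\pi}q_{t+1}. \tag{17}$$
For $t=\infty$, these are linear equations defining $a_\infty$ and $a'_\infty$. The coefficients are nonnegative, and $P_ty=a_ty+a_t'x+O_1(\delta)$.

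Since $\sin\theta_t\le\theta_t$,
$$a_{t+1}+a'_{t+1}-q_{t+1}\le\frac{\pi-\theta_t}{2\pi}\sigma^2(a_t+a'_t-q_t),$$
and so $a_t+a_t'\le q_t$.

The outputs of ReLU are nonnegative, so $\langle r,s\rangle\ge\rho$. Also $\|r\|,\|s\|\ge1$. Thus $\rho\ge-1/2$ implies $\theta_t\le2\pi/3$, and then $a_{t+1}\ge1/6$.

*Proof of (iii).* It suffices to treat finite $t$ and pass to the limit. Define
$$\phi_0=0,\qquad \phi_{t+1}(\rho)=q_{t+1}\,\kappa\Big(\frac{\sigma^2\phi_t(\rho)+\rho}{2q_{t+1}}\Big). \tag{18}$$
By induction, $\phi_t$ is nondecreasing on $[-1,1]$, with values in $[0,q_t]$.

The inner products $p_t=\langle G_t(x),G_t(y)\rangle$ satisfy
$$p_{t+1}=\tfrac12\|r\|\|s\|\,\kappa\Big(\frac{\sigma^2p_t+\rho}{\|r\|\|s\|}\Big)+O_1(\epsilon).$$
On the convex set $|w|\le h$, both partial derivatives of $(h,w)\mapsto h\kappa(w/h)$ lie in $[0,1]$. With (16), this gives $|p_t-\phi_t(\rho)|\le2\epsilon\gamma^{-2}$ for every $\rho\in[-1,1]$.

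Finally, $\kappa'\ge1/2$ on $[0,1]$. For $\rho\ge0$ and $t\ge1$, it follows that
$$\phi_t(\rho)-\phi_t(-\rho)\ge\phi_t(\rho)-\phi_t(0)\ge\rho/4. \qquad ∎$$

### Proof of Theorem 4.3

By homogeneity, assume $\|x_\star\|=1$. Drop the index $d$, and put
$$\nu=\omega\|\eta\|/\sqrt q,\qquad \beta=6\delta+3\omega+\nu.$$
By (i) and (7), $G$ is $2\sqrt q$-Lipschitz and $\sqrt q/2\le\|y_\star\|\le2\sqrt q$. Hence $\beta/\gamma^6$ can be made smaller than any absolute constant by the choice of $c$.

*One gradient step.* For almost every $x$, (7) and (10) show that $x^+=x-q^{-1}\nabla f(x)$ satisfies
$$x^+=x-q^{-1}\Lambda_x^\top(G(x)-G(x_\star))+O_1(\omega\|x-x_\star\|+\nu).$$
Use (7) again, with (i) along the segment from $x_\star$ to $x$. Since $q\ge1/2$,
$$\|x^+-x_\star\|\le\big(2\delta+\omega+8\gamma^{-2}\angle(x,x_\star)\big)\|x-x_\star\|+\nu. \tag{19}$$
If $\|x\|<2$ and $\angle(x,x_\star)<2\pi/3$, then (i) and (ii) also give
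$$x^+=ax_\star+a'\hat x+O_1(\beta)\quad\text{for some }a\ge\gamma/3,\ a'\ge0,\ a+a'\le1. \tag{20}$$

Both statements place $x^+$ in a compact convex set depending continuously on $x\neq0$. The set $\partial f(x)$ is the convex hull of limits of gradients taken outside any given null set [10, Theorem 2.5.1]. Hence (19) and (20) hold for every subgradient step at every nonzero $x$ satisfying their hypotheses.

*The negation step.* Let $0<\|x\|<2$ and $\rho=\langle\hat x,x_\star\rangle\ge0$. Expanding $f$ and using (i), (iii) and (10),
$$f(-x)-f(x)\ge\|x\|\big(\rho/4-\delta-2q\omega-2q\nu\big)-\|x\|^2(\delta+q\omega)\ge\|x\|(\rho/4-\beta/\gamma).$$
Thus the algorithm chooses the sign making an acute angle with $x_\star$ whenever $|\langle\hat x_j,x_\star\rangle|>4\beta/\gamma$.

Let $\vartheta_j\in[0,\pi/2]$ be the angle between $x_\star$ and the line through $x_j$. If $0<\|x_j\|<2$, then in all cases
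$$\theta:=\angle(\tilde x_j,x_\star)\le\vartheta_j+4\pi\beta/\gamma<2\pi/3.$$

*The global phase.* Let $w=ax_\star+a'\hat x$ be the main term of (20) at $x=\tilde x_j$. We have $\|w\|^2\ge a^2-aa'+a'^2\ge3a^2/4$, so $\gamma/4\le\|w\|\le1$. In particular, the condition $0<\|x_j\|<2$ persists.

The angle $\theta'=\angle(w,x_\star)$ lies in $[0,\theta]$ and satisfies
$$\theta-\theta'\ge a'\sin(\theta-\theta')=a\sin\theta'\ge0.4\,a\theta'.$$
Therefore $\theta'\le(1-\gamma/9)\theta$. Since $\angle(x_{j+1},w)\le4\pi\beta/\gamma$,
$$\vartheta_{j+1}\le(1-\gamma/9)\vartheta_j+8\pi\beta/\gamma.$$
It follows that $\angle(\tilde x_{j_0-1},x_\star)\le10^{-4}\gamma^4$. Then (19) gives
$$\|x_{j_0}-x_\star\|\le\beta+24\cdot10^{-4}\gamma^2\le\gamma^2/128.$$

*The local phase.* In the ball of radius $\gamma^2/128$ about $x_\star$, no negation occurs, and (19) gives
$$\|x^+-x_\star\|\le\tfrac12\|x-x_\star\|+\nu.$$
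The ball is therefore invariant, and $\|x_j-x_\star\|\le2^{j_0-j}/128+2\nu$ for $j\ge j_0$. The bounds on $G$ and $\|y_\star\|$ give (11). ∎

## D Proof of Theorem 5.1

For $1\le H\le n$, put $\varepsilon(H)=C_0\sqrt{H/n}\,\log(en/H)$, where $C_0$ is a large absolute constant.

Let $B$ have $n$ rows. A subspace $V$ of its domain is *$H$-regular for $B$* if the following hold for all $r,s,u,v\in V$.

(a) $|\langle(B_{+,r}^\top B_{+,s}-Q_{r,s})u,v\rangle|\le\varepsilon(H)\|u\|\|v\|$.

(b) $\sum_{j\in F}(Bu)_j^2\le\varepsilon(H)\|u\|^2$ whenever $|F|\le H$.

(c) If $u\neq0$, at most $C_0H$ coordinates of $Bu$ have modulus at most $Hn^{-3/2}\|u\|$.

**Lemma D.1.** *Let $B\in\mathbb R^{n\times\ell}$ have i.i.d. $\mathcal N(0,1/n)$ entries, with $\ell\le n$ and $\ell\log(en/\ell)\le H\le n$. Then $\mathbb R^\ell$ is $H$-regular for $B$ with probability at least $1-Ce^{-2H}$.*

*Proof.* Let $P$ be the standard Gaussian measure and $P_n$ the empirical measure of the rows of $\sqrt nB$.

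We use the relative deviation inequalities of Vapnik and Chervonenkis [8, Theorem 5.1]. If a class of sets has at most $S$ traces on any $2n$ points, then with probability at least $1-2\tau$ every member $\Omega$ satisfies
$$|P_n\Omega-P\Omega|\le2\sqrt{\max(P_n\Omega,P\Omega)\log(4S/\tau)/n}.$$
Take $\tau=e^{-2H}$ and the class of Boolean combinations of four affine half-spaces. Sauer's lemma gives $S\le e^{CH}$.

For unit $u$, the slab $\{|\langle g,u\rangle|\le H/n\}$ has Gaussian measure at most $H/n$. Its empirical measure is therefore at most $CH/n$, which proves (c).

All the deviations are at most $\xi=C\sqrt{H/n}$. Outside a further event of probability $2e^{-2H}$, we also have $\|B^\top B-I\|\le\xi$ [19, Theorem 4.6.1].

Let $X=\langle g,u\rangle^2$ for a unit vector $u$, and let $R=4\log(en/H)$, so that $P(X-R)_+\le H/n$. Integrating over the level sets of $X$ gives
$$\big|(P_n-P)[\mathbf 1_\Omega\min(X,R)]\big|\le R\xi$$
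whenever $\Omega$ is the whole space or an intersection of two half-spaces. Taking the whole space and using $P_nX\le1+\xi$, we get
$$P_n(X-R)_+\le(R+1)\xi+H/n.$$

These bounds give (a) for $u=v$, which suffices because the matrix in (a) is symmetric. The sum in (b) is at most $RH/n+P_n(X-R)_+$, which proves (b). ∎

A *plan* of length $\ell$ is a deterministic measurable rule that queries vectors $v_1,\dots,v_\ell$, choosing $v_j$ as a function of $\Gamma v_1,\dots,\Gamma v_{j-1}$. Its *span* is the random subspace spanned by its queries. Running several plans in succession gives another plan.

**Proposition D.2.** *Let $\Gamma$ be a standard Gaussian matrix, and let $L$ be deterministic with $n$ orthonormal rows. Let $\ell,H$ be as in Lemma D.1. Fix at most $e^H$ plans of length at most $\ell$. With probability at least $1-Ce^{-H}$, all their spans are $H$-regular for $n^{-1/2}L\Gamma$.*

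*Proof.* By appending unused columns and queries, assume that $\Gamma$ has at least $\ell$ columns and that every plan has length $\ell$.

Fix a plan and apply Gram–Schmidt to its queries. If a query lies in the span already constructed, use instead the first coordinate vector outside that span. This gives orthonormal vectors $e_1,\dots,e_\ell$ whose span contains the queries. Each $e_j$ is a function of $\Gamma e_1,\dots,\Gamma e_{j-1}$.

Given these $j-1$ vectors, the restriction of $\Gamma$ to $\{e_1,\dots,e_{j-1}\}^\perp$ is standard Gaussian. This follows by induction, because the image of a fixed unit vector under a standard Gaussian operator is independent of the restriction to its orthogonal complement.

Hence $\Gamma E$ is standard Gaussian for $E=[e_1\cdots e_\ell]$. Apply Lemma D.1 to $n^{-1/2}L\Gamma E$, use (14), and take a union bound over the plans. ∎

*Proof of Theorem 5.1.* For any $B\in\mathbb R^{n\times k}$ with $n\ge k$, Sauer's lemma shows that there are at most $(en/k)^k$ patterns $\mathrm{diag}(Bx>0)$, $x\in\mathbb R^k$. We list them lexicographically.

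Fix a layer $i$ and integers $1\le\iota_j\le(en_j/k)^k$ for $j<i$. Define a plan as follows, starting from $\Lambda_0=I_k$.

- For $j=1,\dots,i$, query the columns of $R_j\Lambda_{j-1}$. The answers determine $W_j\Lambda_{j-1}$.
- If $j<i$, let $D$ be the pattern in position $\iota_j$ of the list for $W_j\Lambda_{j-1}$, or the last pattern if the list is shorter. Set $\Lambda_j=DW_j\Lambda_{j-1}$.

This family of plans is deterministic. For every $\Gamma$ and every $x$, one of them reproduces the activation patterns of $x$. Its span then contains $R_ir$, where $r$ is the output of the first $i-1$ layers at $x$.

Inequality (8) involves six inputs, so consider all concatenations of six plans. By (3), there are at most $\exp(6n_i/\widetilde C_\epsilon)$ of them, each of length $6ki\le12n_i/\widetilde C_\epsilon$.

Take $n=n_i$ and $H=c\epsilon^{5/2}n_i$, with $c$ small enough that $\varepsilon(H)\le\epsilon$. For $\widetilde C_\epsilon=C\epsilon^{-3}$ with $C$ large, Proposition D.2 applies with $L=L_i$. Property (a) at $R_ir,R_is,R_iu,R_iv$ is exactly (8), by (14). A union bound over $i$ finishes the proof. ∎

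## E Proof of Theorem 5.4

The number of plans in Appendix D grows with the depth. We show that, after $T$ passes, the activation pattern stays forever within a small Hamming ball, and that the Jacobian essentially depends only on the last $T$ patterns. One finite family of plans then serves all depths.

Assumptions C allow us to use inequalities of the form $C\gamma^{-C}(\log N)^C\le N^c$, and we do so without comment. Set
$$\lambda=1-\gamma/4,\qquad T=\lceil40\gamma^{-1}\log N\rceil,$$
$$H_1=3kT\log(eN),\qquad J=(C_0+1)H_1,\qquad H_2=12JT\log(eN).$$
Then
$$\lambda^T\le N^{-10},\qquad H_2\le kN^{1/8},\qquad \epsilon_0:=\varepsilon(H_2)\le N^{-2/5}.$$

### E.1 The plans

A *short plan* follows (6) and queries the columns of $Z_0,\dots,Z_{2T}$. It selects each of $D_0,\dots,D_{2T-1}$ by its position in the list of patterns of the corresponding matrix $MZ_t$. There are at most $(eN)^{2kT}\le e^{H_1}$ short plans, each of length at most $3kT$. Every $x$ has a short plan reproducing its patterns.

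A *long plan* consists of a short plan, sets $F_1,\dots,F_T\subset[n]$ of size at most $J$, and one block from a fixed partition of $[n]$ into $\lceil N\rceil$ blocks of size at most $k$.

It first runs the short plan. Let $D^{(j)}$ be $D_T$ with the diagonal entries in $F_j$ flipped, and let the columns of $Y_0$ be the coordinate vectors of the block. The plan computes, for $1\le j\le T$,
$$Y_j=\sigma D^{(j)}WY_{j-1},\qquad \widetilde Z_0=\binom0{I_k},\qquad \widetilde Z_j=\binom{\sigma D^{(j)}M\widetilde Z_{j-1}}{I_k}.$$
It queries the columns of $\binom{Y_j}{0}$ for $j<T$ and of $\widetilde Z_j$ for $j\le T$.

A long plan has length at most $6kT$. The number of long plans is at most
$$2Ne^{H_1}(eN)^{JT}\le e^{H_2/4}.$$

By Proposition D.2 and the Gaussian operator norm bound [19, Corollary 7.3.3], the following hold with probability at least $1-N^{-k}$:

- Every short plan has an $H_1$-regular span for $M$.
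- Every concatenation of four long plans has an $H_2$-regular span for $M$.
- $\|M\|\le3$.

The rest of the proof is deterministic on this event.

### E.2 From finitely many plans to all depths

Fix a unit vector $x$. Let $\mathcal D_x$ be the set of diagonal $0/1$ matrices that differ from $D_{T,x}$ in at most $J$ positions.

Let $V$ be the span of a long plan extending a short plan of $x$. It contains $z_t(x)$ for $t\le2T$. Suppose that $D\in\mathcal D_x$, or that $D=\mathrm{diag}(Mr>0)$ for some $r\in V$. By (a) and (b),
$$\|\sigma DMu\|^2\le\sigma^2(\tfrac12+2\epsilon_0)\|u\|^2\le\lambda^2\|u\|^2\qquad(u\in V). \tag{21}$$

**Step 1: products.** Let $\Pi_j$ be any product of $j$ matrices $\sigma DW$, with possibly different $D\in\mathcal D_x$.

For $j\le T$, (21) shows that $\Pi_j$ has norm at most $\lambda^j$ on each coordinate block. Summing over the blocks and using Cauchy–Schwarz gives $\|\Pi_j\|\le\sqrt{2N}\lambda^j$. Splitting longer products into groups of $T$, we obtain
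$$\|\Pi_T\|\le\lambda^{T/2}\le N^{-5},\qquad \|\Pi_j\|\le\sqrt{2N}\,\lambda^{j/2}\quad(j\ge0). \tag{22}$$
By convexity of the norm in each factor, (22) also holds for factors with $D\in\operatorname{conv}\mathcal D_x$.

**Step 2: the patterns stay in $\mathcal D_x$.** Write $z_t=z_t(x)$. We first show that
$$\|z-z_T\|\le N^{-3}\quad\Longrightarrow\quad\mathrm{diag}(Mz>0)\in\mathcal D_x. \tag{23}$$
Since $\|z_T\|\ge1$, property (c) for the short plan shows that at most $C_0H_1$ coordinates of $Mz_T$ have modulus at most $H_1n^{-3/2}$. At any other coordinate, a change of pattern requires $M(z-z_T)$ to exceed this level in modulus. The number of such coordinates is at most $9N^{-6}n^3/H_1^2\le H_1$. This proves (23).

For $t\ge1$, let $\bar D_t$ be the average of $\mathrm{diag}(Mz>0)$ over the segment from $z_{t-1}$ to $z_t$. Then
$$z_{t+1}-z_t=\binom{\sigma\bar D_tM(z_t-z_{t-1})}{0}.$$
By (21), $\|z_1-z_0\|\le\lambda$, and each of the next $T$ increments is smaller by a factor $\lambda$. Hence $\|z_{T+1}-z_T\|\le N^{-10}$.

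Suppose that $z_T,\dots,z_t$ lie in the ball in (23). Then $\bar D_{T+1},\dots,\bar D_t$ belong to $\operatorname{conv}\mathcal D_x$. The last $k$ coordinates of each increment vanish, so $M$ acts on it as $W$. By (22),
$$\|z_{j+1}-z_j\|\le\sqrt{2N}\,\lambda^{(j-T)/2}N^{-10}\qquad(T\le j\le t).$$
These bounds sum to at most $8\gamma^{-1}\sqrt{2N}\,N^{-10}\le N^{-3}$. Thus $z_{t+1}$ also lies in the ball, and the induction continues.

It follows that $z_t$ converges uniformly in the unit vector $x$, and that
$$\|z_t(x)-z_T(x)\|\le N^{-3},\qquad D_{t,x}\in\mathcal D_x\qquad(T\le t\le\infty). \tag{24}$$
By (22), $\sigma D_{\infty,x}W$ has spectral radius less than one. The network is therefore convergent.

**Step 3: the Jacobians.** By (21), the matrices $Z_{t,x}$ for $t\le2T$, and the matrices $\widetilde Z_j$, have squared norm at most
$$\sum_{j\ge0}\lambda^{2j}\le4/\gamma.$$

For $2T<t\le\infty$, (24) lets us choose a long plan with $D^{(j)}=D_{t-T+j-1,x}$. Subtracting the two recursions gives
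$$Z_{t,x}-\widetilde Z_T=\binom{\Pi_T\,\sigma\Lambda_{t-T,x}}{0}.$$
Hence $\|Z_{t,x}\|\le2\gamma^{-1/2}+N^{-5}\|Z_{t-T,x}\|$. This yields $\|Z_{t,x}\|\le3\gamma^{-1/2}$ for all $t\le\infty$.

Every $Z_{t,x}$ is therefore within $N^{-4}$ of a matrix of norm at most $2\gamma^{-1/2}$ whose columns are queried by a long plan.

**Step 4: the tangent R2WDC.** Take $t\le\infty$ and unit vectors $x,y,x',y'$. Let $r,s$ be as in (9), and put
$$\tilde r=z_{\min(t,T)}(x),\qquad \tilde s=z_{\min(t,T)}(y).$$
Let $Z',Z''$ be the approximations of $Z_{t,x'},Z_{t,y'}$ from Step 3. Some concatenation of four long plans has a span $V$ containing $\tilde r$, $\tilde s$ and the columns of $Z',Z''$.

By (24), the sets of rows active at both $r,s$ and at both $\tilde r,\tilde s$ differ in at most $2J\le H_2$ places. For $u,v\in V$, these rows contribute at most $\epsilon_0\|u\|\|v\|$, by (b) and Cauchy–Schwarz. Moreover, (14) and (24) give $\|Q_{r,s}-Q_{\tilde r,\tilde s}\|\le3N^{-3/2}$. Property (a) now yields
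$$\big\|Z'^\top(M_{+,r}^\top M_{+,s}-Q_{r,s})Z''\big\|\le4\gamma^{-1}(2\epsilon_0+3N^{-3/2}).$$

The middle matrix has norm at most $10$. Restoring $Z_{t,x'}$ and $Z_{t,y'}$ therefore adds at most $60\gamma^{-1/2}N^{-4}$. The total is at most $N^{-1/3}$, which proves the first claim.

**Step 5: the covering.** Fix $d$, and write $\Lambda_{d,x}=D_{d-1,x}MZ_{d-1,x}$. By the construction of short plans and (24), the first factor takes at most $e^{H_1}(eN)^J$ values. By Step 3, the last factor is within $N^{-4}$ of one of $e^{H_2/4}$ matrices. This gives at most $e^{H_2}$ balls of radius $3N^{-4}$. ∎

## F Proof of Lemma 5.5

Drop the index $d$. Proposition C.1 holds with $\delta\le N^{-1/4}$. Consider the symmetric set
$$\mathcal T=\{q^{-1/2}\Lambda_xv:\|x\|=\|v\|=1\},$$
which lies in the ball of radius $2$. Let $\mathcal E(\tau)$ be the logarithm of its covering number at radius $\tau\le2$. We bound it in three ranges.

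- For unit $x,y$, Proposition C.1(i) gives $\|\Lambda_x-\Lambda_y\|^2\le4\delta+8\gamma^{-2}\|x-y\|$. Taking nets for $x$ and $v$, we get $\mathcal E(\tau)\le Ck\log(C/(\gamma\tau))$ for $\tau\ge8N^{-1/8}$.
- The second part of Theorem 5.4 and a net for $v$ give $\mathcal E(\tau)\le2kN^{1/8}$ for $\tau\ge N^{-1}$.
- For all $\tau$, the volume bound gives $\mathcal E(\tau)\le n\log(6/\tau)$.

Dudley's inequality [19, Theorem 8.1.3] bounds the Gaussian width by
$$w(\mathcal T)\le C\Big(\sqrt{k\log(e/\gamma)}+N^{-1/16}\sqrt k+N^{-1}\sqrt{n\log N}\Big)\le C\sqrt{k\log(e/\gamma)}.$$

For a symmetric set $S$ in the ball of radius $R$, the matrix deviation inequality [19, Section 9.1] states that
$$\sup_{u\in S}\big|\|Au\|-\|u\|\big|\le C(w(S)+Rh)/\sqrt m$$
with probability at least $1-2e^{-h^2}$. Apply it with $S=\mathcal T+\mathcal T$ and $h=3\sqrt k$. Polarization gives the first bound in (10).

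Given $\eta$ and the weights, $A^\top\eta$ has the law of $\|\eta\|g/\sqrt m$. Gaussian concentration for $\sup_{u\in\mathcal T}\langle g,u\rangle$ gives the second bound, with failure probability at most $e^{-9k}$.

For the RRIC, by (7) and (10) it suffices to show that $\|G(x)-G(y)\|\ge\|x-y\|/4$. Put $r=z_{d-1}(x)$, $s=z_{d-1}(y)$ and $\epsilon=N^{-1/3}$.

If $\angle(r,s)\le\pi/2$, keep only the rows active at both points. By (5) and (8),
$$\|G(x)-G(y)\|^2\ge\big(\tfrac14-\tfrac1{2\pi}-\epsilon\big)\|r-s\|^2.$$
If the angle is larger, or one of the points is zero, expand the square and use $\kappa\le1/\pi$ on $[-1,0]$. This gives
$$\|G(x)-G(y)\|^2\ge\big(\tfrac12-\tfrac1{2\pi}-2\epsilon\big)(\|r\|^2+\|s\|^2).$$
Both lower bounds are at least $\|r-s\|^2/16\ge\|x-y\|^2/16$. ∎

## G Limits of weight sharing

### G.1 Proof of Proposition 5.3

The obstruction is that a transposed layer partly reconstructs the preceding input, as observed in [3].

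Fix $x\ne0$, and let $u$ be the normalized output of the first layer. Then $u\ge0$ entrywise, and $\|u\|_\infty\to0$ in probability. Put $r=\mathrm{ReLU}(W_2u)$, so that $\|r\|^2\to1/2$.

Given $u$ and $W_2u$, the vector $W_2^\top r$ has the law of
$$\|r\|^2u+(I-uu^\top)\xi,\qquad \xi\sim\mathcal N(0,\|r\|^2I/n).$$
This differs from $u/2+\xi$ by $o(1)$ in norm. Since $u\ge0$,
$$\|\mathrm{ReLU}(W_3r)\|^2\ge\sum_j(u_j^2/4+\xi_j^2)\mathbf 1_{\xi_j>0}-o(1)=\tfrac38-o(1)$$
in probability. The vector $r$ is both a range point and a chord of the first two layers. Thus (8) would bound the left side by $(\frac12+\epsilon)\|r\|^2$, which tends to $\frac14+\frac\epsilon2<\frac38$. ∎

### G.2 Proof of Proposition 5.7

Here $\sigma,k,d$ are fixed, and $o(1)$ denotes convergence to zero in probability.

Apply Proposition D.2 to concatenations of four short plans run to depth $d$, with $H=Ckd\log(en/k)$. The matrices $Z_{t,x}$ are bounded when $\|M\|\le3$, so (9) holds for $t\le d$ with $\epsilon=o(1)$.

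The proof of Proposition C.1 used $\sigma^2<2$ only to bound quantities uniformly in $t$. At fixed depth, its recursions give, for unit $x,y$ with $\rho=\langle x,y\rangle$,
$$\Lambda_{t,x}^\top\Lambda_{t,x}=q_tI+o(1),\qquad \Lambda_{t,x}^\top G_t(y)=a_ty+a_t'x+o(1),\qquad \langle G_t(x),G_t(y)\rangle=\phi_t(\rho)+o(1), \tag{25}$$
where $a_t,a_t'\ge0$ and $a_t+a_t'\le q_t$.

*First claim.* For $t\ge1$, let $e_t=1-\phi_t(\rho)/q_t\in[0,1]$. Write the argument of $\kappa$ in (18) as $1-h$. Since $\sigma^2\ge2$, we have $\sigma^2q_t\ge t$, and so $h\le e_t+2/(t+1)$.

Using $\arccos(1-w)\ge\sqrt{2w}$,
$$e_{t+1}=\int_0^h\Big(1-\frac{\arccos(1-w)}{\pi}\Big)dw\le h-\tfrac14h^{3/2}.$$
In particular $e_{t+1}\le h$, and therefore
$$e_{t+1}+\tfrac14e_{t+1}^{3/2}\le e_t+\frac2{t+1}.$$
The sequence $100t^{-2/3}$ satisfies the reverse inequality. By induction, $e_t\le100t^{-2/3}$. The claim follows from $\|G_d(x)-G_d(y)\|^2=2q_de_d+o(1)$.

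*Second claim.* Fix a unit vector $v$, and take unit $x,y\perp v$. By (25), the inner products of $Z_{t,y}v$ with $r=z_t(x)$ and $s=z_t(y)$ are $o(1)$. Hence $\sin\theta_t\,S_{r,s}Z_{t,y}v=o(1)$.

By (5) and (15), $\langle\Lambda_{t,x}v,\Lambda_{t,y}v\rangle$ then obeys the first recursion in (17), up to $o(1)$. It therefore equals $a_t+o(1)$. Taking the inner product of the middle identity in (25) with $x$ gives
$$a_d(1-\rho)\le q_d-\phi_d(\rho)+o(1)\le100d^{-2/3}q_d+o(1).$$
Consequently, if $\|x-y\|\ge20d^{-1/3}$, the normalizations of $\Lambda_{d,x}v$ and $\Lambda_{d,y}v$ have inner product at most $1/2+o(1)$.

The unit sphere of $v^\perp$ contains a fixed set of at least $(d^{1/3}/20)^{k-2}\ge d^{k/18}$ points with this separation. Almost surely, no preactivation vanishes at any of them. Indeed, for fixed patterns, a preactivation is a polynomial in $(W,U)$ that equals a coordinate of $Ux$ at $W=0$. Thus $G_d$ is linear near each point, and each $\Lambda_{d,x}v$ is a positive multiple of a chord.

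With probability $1-o(1)$, we therefore have at least $d^{k/18}$ unit chords at mutual distance at least $1/2$. Sudakov's inequality [19, Theorem 7.4.1] and Gaussian concentration, applied to the first row of $A$, show that one of them satisfies
$$\|Au\|^2\ge c'k\log d/m$$
with probability at least $1-d^{-ck}$, where $c'>0$ is absolute. If $m<c'k\log d/2$, this violates the RRIC with constant $1$. ∎
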